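\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{The Optimal Sample Complexity of\\ Stochastic Locally-Quasi-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Normalized Gradient Descent (SNGD) finds a global $\eps$-minimum of a bounded objective whose minibatch averages are strictly-locally-quasi-convex. The guarantee of Hazan, Levy and Shalev-Shwartz costs $\tO(\eps^{-4})$ samples, even if minibatches of every size have this property.

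We determine the dimension-free sample complexity of this problem in all of its parameters, up to logarithmic factors. It is $\widetilde\Theta(\eps^{-3})$ whenever the property holds from minibatch size $\tO(1/\eps)$ onward. No smoothness and no bound on the gradients or their moments is needed.

The key fact is that local quasi-convexity forces the harmful part of the gradient noise to be one-dimensional. Our algorithm learns a single control variate that cancels it.
\end{abstract}

\section{Introduction}
Normalizing the gradient lets a descent method cross flat regions and survive steep ones. \citet{HLS} turned this into a global guarantee for a class of non-convex stochastic problems. Their condition is that minibatch averages are \emph{strictly-locally-quasi-convex} (SLQC): at a query point, either the minibatch value is within $\eps$ of its value at the optimum $x^*$, or the minibatch gradient separates the point from a ball of radius $\eps/\kappa$ around $x^*$.

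Let $M$ bound the losses, let $D$ bound the initial distance to $x^*$, and suppose the condition holds with high probability from minibatch size $\tO(B)$ onward. Put $N=\kappa^2D^2/\eps^2$. Their main theorem (Theorem 5.1) gives a $3\eps$-optimal point using
\begin{equation}\label{eq:old}
\tO\Big(NB+N\,\frac{M^2}{\eps^2}\Big)
\end{equation}
samples and gradients. The second term arises because each of the $N$ steps uses enough samples to estimate the objective to accuracy $\eps$. We show that this price has to be paid only logarithmically many times.

Our contributions:
\begin{itemize}
\item We prove that, after clipping, the gradient noise at a suboptimal point is a fixed vector times the noise in the optimality gap, plus a remainder that a small minibatch averages out.

\item We give an algorithm, Anchored SNGD, that finds a $2\eps$-optimal point using
\begin{equation}\label{eq:new}
\tO\Big(NB+N\,\frac{M}{\eps}+\frac{M^2}{\eps^2}\Big)
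\end{equation}
samples and gradients. For $B=O(1/\eps)$ this improves $\eps^{-4}$ to $\eps^{-3}$. This range includes strictly quasi-convex, locally Lipschitz minibatches, and also the regression example of \citet{HLS}.

\item We prove that every algorithm needs each of the three terms of \eqref{eq:new}, even if it sees the sampled functions in full.
\end{itemize}

\subsection{Related Work}
Normalized gradient methods for deterministic quasi-convex problems go back to \citet{Nesterov}; see also \citet{Kiwiel}. The closest work is \citet{HLS}, and we know of no earlier improvement of \eqref{eq:old} in their setting. Their theorem is applied directly by \citet{Perry} to routing objectives whose empirical averages are all quasi-concave. \citet{HLS} also show that SNGD can fail with small minibatches. That lower bound concerns one algorithm, while ours concerns all algorithms.

Other results assume more structure. For smooth objectives, \citet{CM} remove the large minibatches of normalized SGD by momentum, and \citet{Hubler} treat heavy-tailed noise. Under mean-square smoothness, variance reduction finds stationary points at the optimal rate $\eps^{-3}$ \citep{Fang,Arjevani}. Those methods need gradients at nearby points to be close, which may fail here. \citet{KL} study strongly quasi-convex objectives.

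Several of our tools are classical. These include regression control variates \citep{LW}, antithetic sampling \citep{HM}, and evaluating a sample at both the iterate and a snapshot \citep{JZ}. Normalizing by an independent estimate appears in \citet{Yang}. Reweighting toward large losses underlies variance regularization \citep{ND}, and validation of a short list of iterates is used by \citet{GL}. One of our lower bounds adapts the argument of \citet{EHKV}.

\section{Definitions and Notations}
All functions are differentiable, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. For a random scalar or vector $F$ we write $\|F\|_2=(\E\|F\|^2)^{1/2}$, $\sd(F)=\|F-\E F\|_2$ and $\Var(F)=\sd(F)^2$. A bar denotes an average over a batch.

The objective is $f(x)=\E_{\psi\sim\mathcal D}\,\psi(x)$ on $\R^d$. It has a global minimizer $x^*$ in the ball $\K$ of radius $D$ around a given point $x_1$. An algorithm draws independent functions $\psi\sim\mathcal D$ and evaluates them and their gradients. We put $r=\eps/\kappa$ and $N=D^2/r^2$, and assume $N\ge1$ and $M\ge\eps$.

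\begin{definition}[\citealp{HLS}]
A function $F$ is $(\eps,\kappa,x^*)$-SLQC in $x$ if $F(x)-F(x^*)\le\eps$, or if $\nabla F(x)\neq0$ and $\inner{\nabla F(x),y-x}\le0$ for all $y$ with $\|y-x^*\|\le r$.
\end{definition}

When $x$ is fixed we write
\[
\ell(g)=\inner{g,x-x^*}/r,\qquad H(g)=\ell(g)-\|g\|.
\]
The second alternative then says that $\nabla F(x)\ne0$ and $H(\nabla F(x))\ge0$. The function $H$ is concave and positively homogeneous, hence superadditive. For $x\in\K$ we have $|H(g)|\le3\sqrt N\|g\|$.

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

\section{Locally-Quasi-Convex Minibatches}
Fix an exponent $k\ge1$, and let $B\ge1$.

\begin{assumption}\label{ass}
The losses satisfy $|\psi|\le M$. For every $x\in\K$, $q\in(0,1)$ and integer $b\ge B\log^k(e/q)$, the average of $b$ independent losses is $(\eps,\kappa,x^*)$-SLQC in $x$ with probability at least $1-q$.
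\end{assumption}

This is Assumption 5.1 of \citet{HLS}, with their threshold $b_0$ written out. They phrase it at the points queried by SNGD. We phrase it at an arbitrary fixed query point, which is the form in which they verify it. It need not hold at all points simultaneously. The notation $\tO$ hides a power of $\log(2BNM/(\eps\delta))$ and a constant, both depending only on $k$. Here $\delta$ is the failure probability.

\subsection{Examples}
Suppose all minibatch averages are strictly quasi-convex, and $\kappa$-Lipschitz within distance $r$ of $x^*$. Then they are SLQC everywhere \citep[Section 4.1]{HLS}, so $B=1$.

In noisy sigmoid regression, $\psi(x)=(y-\varphi(\inner{x,u}))^2$ with $\varphi(t)=(1+e^{-t})^{-1}$. The data satisfy $\|u\|\le1$, $y\in[0,1]$ and $\E[y\mid u]=\varphi(\inner{x^*,u})$. \citet{HLS} obtain $B$ of order $\eps^{-2}$ for this problem. A smaller value suffices.

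\begin{lemma}\label{lem:glm}
With $x_1=0$, noisy sigmoid regression satisfies Assumption~\ref{ass} with $M=k=1$, $\kappa=4e^D$ and $B=O(e^{4D}/\eps)$.
\end{lemma}

The proof is in Appendix~\ref{app:glm}. The lemma serves only to illustrate the assumption, since this model has faster specialized algorithms \citep{Kakade}.

\subsection{The Structure of the Gradient Noise}
We use the parameters
\[
\gamma=\frac\eps8,\qquad L=\Big\lceil C_L\log\frac{2BNM}{\eps}\Big\rceil,\qquad
n=\Big\lceil B(11L)^k+C_n\frac{LM}{\gamma}\Big\rceil .
\]
Here $C_n$ is a sufficiently large absolute constant. Then $C_L=C_L(k)$ is chosen so large that $e^{-L}\le(nN)^{-10}$. No other constant below depends on $C_n$ or $C_L$. Note that $n=\tO(B+M/\eps)$, and that a batch of size at least $n$ fails to be SLQC in a fixed point with probability at most $e^{-10L}$.

From now on a \emph{sample} is a pair $(\psi,\nu)$, where $\nu=\pm n^{-1/2}$ is an independent fair sign generated by the algorithm. Call $x$ \emph{good} if $f(x)-f(x^*)\le\eps+4\gamma$, and \emph{bad} otherwise. For $x\in\K$ and a threshold $\tau\ge0$ define
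\[
Z=Z_x=\psi(x)-\psi(x^*),\qquad G=\nabla\psi(x),\qquad X=X_{x,\tau}=\frac{G}{\max\{\tau,\|G\|\}},
\]
with $0/0=0$. Thus $|Z|\le2M$ and $\|X\|\le1$. The threshold is \emph{valid} if
\[
\Pr(\|G\|>\tau)\le\frac1{8n}\qquad\text{and}\qquad\Pr(\|G\|\ge\tau)\ge\frac1{32n}.
\]

\begin{lemma}\label{lem:structure}
Let Assumption~\ref{ass} hold, let $x\in\K$ be bad, and let $\tau$ be valid. Put
\[
\mu=\E X,\quad\sigma=\ell(\mu),\quad Y=Z-\E Z,\quad a=\frac{\E[YX]}{\E Y^2+n\gamma^2/L},\quad R=X-\mu-aY.
\]
\begin{enumerate}
\item[(i)] We have $\ \dfrac1n+\|\mu\|+\gamma\|a\|+\dfrac{\|R\|_2}{\sqrt n}\lesssim\sigma$.
\item[(ii)] Let $\zeta$ be a function of the sample with $\E\zeta=0$, $|\zeta|\le\frac12$, $\|\zeta\|_2\le\frac1{2\sqrt n}$ and $\E[\zeta Z]\ge-\gamma$. Then $\mu_\zeta=\E[(1+\zeta)X]$ satisfies
\[
\ell(\mu_\zeta)\gtrsim\sigma+\|a\|\,|\E[\zeta Z]|+\|\mu_\zeta\|.
\]
\end{enumerate}
\end{lemma}

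The proof is in Appendix~\ref{app:structure}. The number $\sigma$ measures the drift toward $x^*$. By (i), averaging $n$ samples brings $R$ down to the size of this drift, so only the noise $aY$ can be harmful. By (ii), a small reweighting preserves the drift as long as it does not lower the mean gap by much.

\section{Anchored Normalized Gradients}\label{sec:step}
We want to remove the noise $aY$, but $Z$ involves the unknown value $\psi(x^*)$. For a reference point $y$, write
\[
Z=U+Z_y,\qquad U=\psi(x)-\psi(y).
\]
The first term is observable. The second does not depend on $x$, so one proxy for it can serve many steps.

An \emph{anchor} consists of a point $y\in\K$, a feature $\phi\in[-1,1]$ computed from $\nabla\psi(y)$, and numbers $\hat m\in[-1,1]$ and $\hat v>0$. Its control variate is
\[
w=\phi-\hat m+\nu,\qquad |w|\le3,\qquad v:=\Var(w)=\Var(\phi)+1/n.
\]
Let $c_0=1/100$ and $\iota=c_0\min\{\gamma/M,n^{-1/2}\}$. The anchor is \emph{calibrated} if
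\[
|\E w|\le\iota\sqrt v\qquad\text{and}\qquad|\hat v-v|\le\iota\sqrt v.
\]
In that case $\hat v\ge v/2$ and $\E w^2\le2v$.

For a scalar or vector function $F$ of $\psi$, define
\[
\beta_F=\Cov(F,w)/v,\qquad F_\perp=F-\E F-\beta_F(w-\E w),\qquad[F]=\|F_\perp\|_2.
\]
The seminorm $[F]$ is the noise of $F$ that the anchor does not explain. For every $\beta$,
\begin{equation}\label{eq:ridge}
\Var(F-\beta w)=[F]^2+v\|\beta-\beta_F\|^2=\Var(F-\beta\phi)+\|\beta\|^2/n.
\end{equation}
In particular $\|\beta_F\|\le\sqrt n\,[F]$. Also $\E[Fw]=v\beta_F+\E F\,\E w$, so a calibrated anchor and $\|F\|\le1$ give
\begin{equation}\label{eq:bias}
\sqrt v\,\big\|\E[Fw]/\hat v-\beta_F\big\|\le2\iota(\|\beta_F\|+1)\le[F]+n^{-1/2}.
\end{equation}

The following routine estimates are proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
Each of the following can be computed with failure probability at most $e^{-L}$.
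\begin{enumerate}
\item[(a)] A valid threshold at a given point, from $O(nL)$ samples.
\item[(b)] Numbers $\hat m,\hat v$ that calibrate a given feature, from $O(L/\iota^2)$ samples.
\item[(c)] Given a calibrated anchor and an observable $F$ with $\|F\|\le A$, a pair $(\tilde\beta,s_F)$ with
\[
\sd(F-\tilde\beta w)+A/\sqrt n\ \le\ s_F\ \le\ C_1\big([F]+A/\sqrt n\big),
\]
from $O(nL)$ samples. Here $C_1$ is an absolute constant.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:step} receives a number $\rho$ that is meant to bound $[Z_y]$. It subtracts from $X$ the part explained by $w$. If $U$ has much more unexplained noise than $\rho$, it also shifts weight toward samples where that noise is positive. This raises the mean gap, and with it the drift, by enough to match the noise.

\begin{algorithm}[ht]
\caption{Anchored normalized gradient (every estimate uses fresh samples)}\label{alg:step}
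\begin{algorithmic}[1]
\REQUIRE point $x\in\K$, anchor, radius $\rho$
\STATE Compute $\tau$ by Lemma~\ref{lem:est}(a). Let $X=X_{x,\tau}$ and $U=\psi(x)-\psi(y)$.
\STATE By Lemma~\ref{lem:est}(c), compute $(\tilde\beta,s_U)$ for $U$ with $A=2M$, and $s_X$ for $X$ with $A=1$.
\STATE Let $\theta=c_0/(\sqrt n\,s_U)$ if $s_U\ge2C_1(\rho+2M/\sqrt n)$, and $\theta=0$ otherwise. Put $\Theta=\theta(U-\tilde\beta w)$. Define the following statistic of $2n$ samples:
\[
g=\frac1n\sum_{i=1}^n(1+\Theta_i)(X_i-\hat\beta w_i),\qquad\hat\beta=\frac1{n\hat v}\sum_{i=n+1}^{2n}X_iw_i.
\]
\STATE Let $S$ be $s_X/\sqrt n$ plus the median of $\lceil CL\rceil$ independent copies of $\|g\|$.
\STATE Draw one more copy of $g$. \textbf{Return} $\hat g=g/S$ and $\tau$.
\end{algorithmic}
\end{algorithm}

For a bad $x$ and a valid $\tau$, define the \emph{hardness}
\[
\lambda=\frac{\|a\|\,\rho}{\sigma\sqrt n}.
\]
It appears only in the analysis.

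\begin{lemma}\label{lem:step}
Algorithm~\ref{alg:step} uses $O(nL)$ samples and evaluates them only at $x$ and $y$. Suppose the anchor is calibrated and $[Z_y]\le\rho$. With probability at least $1-4e^{-L}$ over lines 1--4, the threshold is valid and, conditionally on those lines,
\begin{enumerate}
\item[(i)] $\E\|\hat g\|^2\lesssim1$;
\item[(ii)] if $x$ is bad, then $\E\inner{\hat g,x-x^*}\gtrsim r/(1+\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sample count is immediate. Condition on lines 1--3, and assume that the three estimates made there succeed.

\emph{The mean of $g$.} By \eqref{eq:ridge}, $|\tilde\beta|\le\sqrt n\sd(U-\tilde\beta w)$. The lower bound on $s_U$ therefore gives $|\Theta|\le3c_0$ and $\sd(\Theta)\le c_0/\sqrt n$. Write
\[
\Theta-\E\Theta=\theta U_\perp+\beta'(w-\E w).
\]
The two terms are orthogonal, so $\theta[U]$ and $|\beta'|\sqrt v$ are at most $c_0/\sqrt n$. In particular $|\beta'|\le c_0$. Let
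\[
\alpha=\frac{\E[(1+\Theta)w]}{\hat v}=\frac{\beta'v+(1+\E\Theta)\E w}{\hat v}.
\]
Calibration gives $|\alpha-\beta'|\sqrt v\le3\iota$. Hence $|\alpha|\sqrt v\le4c_0/\sqrt n$ and $|\alpha|\le4c_0$.

The two halves of the batch are independent, so $\E g=\E[\omega X]$ for $\omega=1+\Theta-\alpha w$. We have $|\omega-1|\le15c_0$. Thus
\begin{equation}\label{eq:zeta}
\E g=\E\omega\cdot\E[(1+\zeta)X],\qquad
\zeta=\frac{\omega}{\E\omega}-1=\frac{\theta U_\perp-(\alpha-\beta')(w-\E w)}{\E\omega}.
\end{equation}
The bounds above show that $\E\zeta=0$, $|\zeta|\le\frac12$ and $\|\zeta\|_2\le\frac1{2\sqrt n}$.

\emph{The variance of $g$.} We have $\Var(\hat\beta)\le2v/(n\hat v^2)$. Together with \eqref{eq:bias} this gives $v\,\E\|\hat\beta-\beta_X\|^2\lesssim[X]^2+1/n$. With $\mu=\E X$,
\[
X-\hat\beta w=\mu+X_\perp-\beta_X\E w-(\hat\beta-\beta_X)w.
\]
Here $\|\beta_X\E w\|\le\iota$, because $v\|\beta_X\|^2\le\Var(X)\le1$. Conditioning on $\hat\beta$, we obtain
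\[
\Var(g)\le\frac4n\E\|X-\hat\beta w\|^2+(\alpha\hat v)^2\Var(\hat\beta)\lesssim\frac{\|\mu\|^2+[X]^2}{n}+\frac1{n^2}.
\]
By \eqref{eq:zeta}, $\|\mu\|\le2\|\E g\|+n^{-1/2}$. Setting $\Gamma=[X]/\sqrt n+1/n$, we get $\Var(g)\lesssim\|\E g\|^2/n+\Gamma^2$.

Since $n$ is large, Chebyshev's inequality gives $\|g-\E g\|\le\frac12\|\E g\|+C\Gamma$ with probability at least $0.9$. Except with probability $e^{-L}$, the median in line 4 is therefore within this distance of $\|\E g\|$. As $s_X/\sqrt n\asymp\Gamma$, we then have
\[
S\asymp\|\E g\|+\Gamma.
\]
This proves (i).

\emph{The drift.} Let $x$ be bad. From \eqref{eq:zeta}, $Z=U+Z_y$ and $\sd(Z)\le2M$,
\[
\E\omega\cdot\E[\zeta Z]\ge\theta[U]\big([U]-\rho\big)-6\iota M\ge\theta[U]\big([U]-\rho\big)-6c_0\gamma.
\]
If $\theta>0$, the test in line 3 implies $[U]\ge2\rho+2M/\sqrt n$ and $s_U\le2C_1[U]$. Then $\theta[U]([U]-\rho)\gtrsim[U]/\sqrt n$. If $\theta=0$, then $[U]\le s_U\lesssim\rho+M/\sqrt n$. Since $M/n\le\gamma$, in both cases
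\[
\E[\zeta Z]\ge-\gamma\qquad\text{and}\qquad[U]/\sqrt n\lesssim|\E[\zeta Z]|+\gamma+\rho/\sqrt n.
\]
Lemma~\ref{lem:structure}(ii) now gives $\ell(\E g)\gtrsim\sigma+\|a\||\E[\zeta Z]|+\|\E g\|$. Moreover $[X]\le\|a\|([U]+\rho)+\|R\|_2$, so Lemma~\ref{lem:structure}(i) gives
\[
\Gamma\lesssim\sigma+\|a\||\E[\zeta Z]|+\lambda\sigma.
\]
Hence $S\lesssim(1+\lambda)\ell(\E g)$, which is (ii).
\end{proof}

\section{Anchored SNGD for Stochastic SLQC Optimization}
Algorithm~\ref{alg:main} works in epochs, each starting from $x_1$. If an epoch rarely visits good points, then almost all of its steps must have large hardness. At such a step the gradient noise itself reveals the noise in $Z$, so it supplies a better anchor. For sufficiently large absolute constants $C_2$ and then $C_3$, set
\[
J=\lceil\log_2(4M/\gamma)\rceil,\qquad\rho_j=2^{2-j}M,\qquad p=\frac1{20L},\qquad K=C_2L^2,\qquad T=\Big\lceil\frac{C_3NK^2}{p^2}\Big\rceil.
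\]
Then $J\le L$ and $T=O(NL^6)$.

\begin{algorithm}[ht]
\caption{Anchored SNGD}\label{alg:main}
\begin{algorithmic}
\FOR{each of $\lceil\log_2(2/\delta)\rceil$ independent runs}
\STATE Start with the anchor $y=x_1$, $\phi=0$, $\hat m=0$, $\hat v=1/n$.
\FOR{$j=1,\dots,J$}
\FOR{$t=1,\dots,T$}
\STATE Obtain $(\hat g_t,\tau_t)$ from Algorithm~\ref{alg:step} at $x_t$ with radius $\rho_j$.
\STATE Let $x_{t+1}$ be the projection of $x_t-(D/\sqrt T)\hat g_t$ onto $\K$.
\ENDFOR
\STATE Add $\lceil3\sqrt T\rceil$ independent uniform picks from $x_1,\dots,x_T$ to a list $\Lambda$.
\STATE Draw $t$ uniformly from $\{1,\dots,T\}$, and draw $\xi\sim\mathcal N(0,I_d)$.
\STATE Set $y=x_t$, and let $\phi$ be $\inner{\xi,X_{x_t,\tau_t}}/\sqrt{2L}$ clipped to $[-1,1]$.
\STATE Calibrate this anchor by Lemma~\ref{lem:est}(b).
\ENDFOR
\ENDFOR
\STATE Draw $\lceil32(M/\eps)^2\log(4|\Lambda|/\delta)\rceil$ losses.
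\STATE \textbf{Return} the point $\bar x\in\Lambda$ that minimizes their average.
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\delta\in(0,1)$, and put $N=\kappa^2D^2/\eps^2$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\bar x$ with $f(\bar x)-f(x^*)\le2\eps$. It uses
\[
\tO\Big(NB+N\frac M\eps+\frac{M^2}{\eps^2}\Big)
\]
samples and gradient evaluations. The number of function evaluations obeys the same bound plus $\tO(\sqrt N M^2/\eps^2)$.
\end{theorem}

\begin{remark}
The extra function evaluations come from the final selection. They are absorbed by $NM/\eps$ when $M\le\kappa D$. For fixed $\kappa,D,M$ and $B=O(1/\eps)$, all three counts are $\tO(\eps^{-3})$, compared with $\tO(\eps^{-4})$ in \eqref{eq:old}.
\end{remark}

\begin{remark}
SNGD evaluates each loss at one point. Before the final selection, our algorithm evaluates each loss at no more than two points. If only two points per loss are allowed, the selection can use fresh samples for each candidate. The total in the preceding remark is then still $\tO(\eps^{-3})$.
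\end{remark}

The next theorem shows that the sample bound can be improved only by logarithmic factors.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $N\ge C$, $M\ge C\eps$ and $B\ge1$. Consider any randomized algorithm that draws at most
\[
c\Big(NB+N\frac M\eps+\frac{M^2}{\eps^2}\Big)
\]
losses and sees each of them in full. Then there is an instance, in some dimension $d$, on which its output satisfies $f(\bar x)-f(x^*)>3\eps$ with probability greater than $1/3$. The instance satisfies Assumption~\ref{ass} with $k=1$, even at all $x\in\R^d$.
\end{theorem}

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. Theorem~\ref{thm:main} follows from two lemmas, proved in Section~\ref{sec:rest}. Call step $t$ \emph{hard} if $x_t$ is bad, $\tau_t$ is valid, and the hardness exceeds $K$.

\begin{lemma}\label{lem:epoch}
Suppose epoch $j$ starts with a calibrated anchor and $[Z_y]\le\rho_j$. With probability at least $1-2p$, either at least $\sqrt T$ of its iterates are good, or the step drawn for the new anchor is hard.
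\end{lemma}

\begin{lemma}\label{lem:anchor}
Suppose the step drawn in epoch $j$ is hard. With probability at least $1-2p$ over $\xi$, the new anchor satisfies $[Z_y]\le\rho_j/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one run. The initial anchor is calibrated and has $[Z_y]\le2M=\rho_1$. Suppose epoch $j$ meets the hypothesis of Lemma~\ref{lem:epoch}. By the two lemmas and Lemma~\ref{lem:est}(b), except with probability $4p+e^{-L}\le5p$, one of two things happens. Either the epoch has at least $\sqrt T$ good iterates, or it has a hard step and the next anchor meets the hypothesis with $\rho_{j+1}$.

Epoch $J$ has no hard step. Indeed, $\rho_J\le\gamma$, so Lemma~\ref{lem:structure}(i) gives $\lambda\lesssim1$. Hence, with probability at least $1-5pJ\ge3/4$, some epoch has at least $\sqrt T$ good iterates. The picks from the first such epoch miss all of them with probability at most $e^{-3}$. So each run adds a good point to $\Lambda$ with probability at least $1/2$, and all runs fail with probability at most $\delta/2$.

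By Hoeffding's inequality, with probability at least $1-\delta/2$ the final average is within $\eps/4$ of $f$ on all of $\Lambda$. On both events, $f(\bar x)-f(x^*)\le\eps+4\gamma+\eps/2=2\eps$.

One run uses $O\big(J(TnL+L/\iota^2)\big)=O(NnL^8+L^2M^2/\eps^2)$ samples, each at no more than two points. The selection evaluates $\tO(M^2/\eps^2)$ losses at $|\Lambda|=\tO(\sqrt N)$ points and uses no gradients. Substituting $n=\tO(B+M/\eps)$ gives the stated counts.
\end{proof}

\subsection{Remaining Proofs}\label{sec:rest}

\subsubsection{Proof of Lemma~\ref{lem:epoch}}
\begin{proof}
Let $\chi_t=1$ if the event of Lemma~\ref{lem:step} holds at steps $1,\dots,t$ and fewer than $\sqrt T$ of $x_1,\dots,x_t$ are good. Otherwise let $\chi_t=0$. The sequence is nonincreasing, and $\chi_t$ is determined before line 5 of step $t$. Expanding $\|x_{t+1}-x^*\|^2$ and telescoping over the steps with $\chi_t=1$ gives
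\[
\sum_t\chi_t\inner{\hat g_t,x_t-x^*}\le\frac{D\sqrt T}2+\frac D{2\sqrt T}\sum_t\chi_t\|\hat g_t\|^2.
\]
By Lemma~\ref{lem:step}(i), the right side has expectation $O(D\sqrt T)$.

Now consider the conditional expectation of a term on the left with $\chi_t=1$. If $x_t$ is good it is at least $-CD$, and there are fewer than $\sqrt T$ such terms. If the step is hard it is nonnegative. For every other step it is at least $cr/K$. Therefore
\[
\E\,\#\{t:\chi_t=1,\ t\text{ is not hard}\}\lesssim K\sqrt{NT}.
\]
So the probability that $\chi_T=1$ and the drawn step is not hard is $O(K\sqrt{N/T})$. This is at most $p$ by the choice of $C_3$. Finally, the event of Lemma~\ref{lem:step} fails at some step with probability at most $4Te^{-L}\le p$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:anchor}}
\begin{proof}
Use the notation of Lemma~\ref{lem:structure} at the drawn step, so that $Z=Z_y$ for the new anchor. Write
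\[
\sqrt{2L}\,\phi=\inner{\xi,\mu}+\inner{\xi,a}Y+\inner{\xi,R}+\mathcal E,
\]
where $\mathcal E$ is the clipping error. For fixed $\psi$, the variable $\inner{\xi,X}$ is a centered Gaussian of variance at most one. Hence $\E_\xi\mathcal E^2\le e^{-L}$.

A hard step has $a\ne0$. Apply \eqref{eq:ridge} to the new anchor with $\beta=\sqrt{2L}/\inner{\xi,a}$. This gives
\[
[Z]^2\le\frac{\Var(\inner{\xi,R}+\mathcal E)+2L/n}{\inner{\xi,a}^2},
\]
where the variance is over $\psi$. By Lemma~\ref{lem:structure}(i), the mean of the numerator over $\xi$ is at most $2\|R\|_2^2+2e^{-L}+2L/n\lesssim Ln\sigma^2$. By Markov's inequality, the numerator is $O(Ln\sigma^2/p)$ except with probability $p$. Also $|\inner{\xi,a}|\ge p\|a\|$ except with probability $p$. When both bounds hold,
\[
[Z]\lesssim\frac{\sqrt L}{p^{3/2}}\cdot\frac{\sigma\sqrt n}{\|a\|}\lesssim\frac{L^2\rho_j}{K}.
\]
For large $C_2$ this gives $[Z]\le\rho_j/2$.
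\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
\begin{proof}
It suffices to prove a lower bound for each term separately. Take $x_1=0$, and in this proof let $x^{(i)}$ denote the $i$th coordinate of $x$. Let $h(t)=t_+^2/(1+t_+^2)$. This is a $C^1$ function with $0<h'(t)\le1$ for $t>0$.

Two of the constructions hide a uniform sign vector $s\in\{\pm1\}^d$. Each loss reveals at most one sign, whose index is chosen independently of $s$. Suppose at most $d/2$ signs are revealed. By symmetry of the remaining signs, with conditional probability at least $1/2$,
\begin{equation}\label{eq:wrong}
s_i\bar x^{(i)}\le0\quad\text{for at least $d/4$ indices $i$.}
\end{equation}

\paragraph{The term $NM/\eps$.}
Let $d=\lfloor N/4\rfloor$, $x^*=2rs$ and $p_0=25\eps/M$. With probability $1-p_0$ the loss is zero. Otherwise it is
\[
\psi_i(x)=Mh\big(|x^{(i)}-2rs_i|/r-1\big)
\]
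for a uniform index $i$. All losses vanish at $x^*$. If $\psi_i(x)=0$ then $\nabla\psi_i(x)=0$, and if $\psi_i(x)>0$ then $H(\nabla\psi_i(x))>0$. By superadditivity of $H$, every minibatch average is SLQC everywhere.

By Markov's inequality, $d/(20p_0)$ samples reveal at most $d/2$ signs with probability at least $0.9$. So \eqref{eq:wrong} holds with probability at least $0.45$. In that case $f(\bar x)\ge p_0Mh(1)/4>3\eps$.

\paragraph{The term $M^2/\eps^2$.}
Let $d=1$. Choose an odd $C^1$ function $u$ with $u'>0$ on $(-3r,3r)$, $u=1$ on $[3r,\infty)$, and $u(r)\ge1-\eps/M$. Let
\[
\psi(x)=Wu(x)+\tfrac\eps2h(|x|/r-2),
\]
where $W\in\{\pm M/2\}$ has mean either $4\eps$ or $-4\eps$. The two instances are mirror images, so consider the first. There $f'<0$ on $(-\infty,-3r]$ and $f'>0$ on $[-2r,\infty)$. Hence $x^*\in[-3r,-2r]$.

Suppose a minibatch has gap greater than $\eps$ at $x$. Then $\bar W(u(x)-u(x^*))>\eps/2$, and so $|u(x)-u(x^*)|>\eps/M$. This forces $x>-r$, and then $\bar W>0$. The minibatch derivative at $x$ is therefore positive, and $x-x^*>r$. So every minibatch is SLQC everywhere.

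For $x\ge0$ we have $f(x)-f(x^*)\ge f(0)-f(-r)\ge4\eps(1-\eps/M)>3\eps$. Thus the sign of a $3\eps$-optimal point identifies the instance. The two laws of $W$ have Kullback--Leibler divergence $O(\eps^2/M^2)$. By Pinsker's inequality, success with probability $2/3$ on both requires $\Omega(M^2/\eps^2)$ samples.

\paragraph{The term $NB$.}
We may assume that $B$ exceeds a large constant, since otherwise the first construction suffices. Let $d=\lfloor c_1NB\rfloor$ for a small constant $c_1$. Put $x^*=Ds/\sqrt d$, $A=16\eps$, and
\[
t_i=2\big|\sqrt d\,x^{(i)}/D-s_i\big|,\qquad\chi(x)=\big(1-(\|x\|/D-2)_+^2\big)_+^2,\qquad P(x)=h(\|x\|/D-3/2).
\]
For a uniform index $i$, the loss is
\[
\psi_i(x)=A\big(1-\chi(x)(1-h(t_i))+P(x)\big).
\]
Then $Ah(t_i)\le\psi_i\le2A\le M$ and $\psi_i(x^*)=0$. With at most $d/2$ samples, \eqref{eq:wrong} holds with probability at least $1/2$. It implies $f(\bar x)\ge Ah(2)/4>3\eps$.

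It remains to check the assumption for $b\ge B\log(e/q)$. We have
\[
\nabla\psi_i/A=\chi\,\nabla h(t_i)+\big((h(t_i)-1)\nabla\chi+\nabla P\big).
\]
The last bracket is a nonnegative multiple of $x$ of norm $O(1/D)$. It vanishes for $\|x\|\le3D/2$, and elsewhere $\inner{x,x-x^*}\ge D\|x\|/2$. For $\|x\|\ge3D$ every gradient is a positive multiple of $x$, so SLQC holds surely.

Let $\|x\|<3D$. We have $th'(t)=2h(t)/(1+t^2)$, and $h'\ge2h/5$ on $[0,3/2]$. Hence
\[
V_i:=\inner{\nabla\psi_i(x),x-x^*}/A\ \ge\ \frac{2\chi(x)h(t_i)}{1+t_i^2}+\frac{P(x)}5.
\]
If $\|x\|\ge2D$, then $V_i\ge1/25$ for all $i$. If $\|x\|<2D$, then $\chi=1$, and so $\psi_i(x)/A\le CV_i+\mathbf 1\{t_i>48\}$. In this case $d^{-1}\sum_it_i^2\le36$, so at most a $1/64$ fraction of the indices have $t_i>48$. By Hoeffding's inequality, their fraction in the minibatch is at most $1/32$, except with probability $q/2$. In either case, a minibatch gap greater than $\eps=A/16$ then implies $\bar V\ge c_2$, where $c_2>0$ does not depend on $c_1$.

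Let $\hat\pi\in\R^d$ be the empirical distribution of the sampled indices. Then $\E\|\hat\pi\|^2\le1/d+1/b$. By the bounded differences inequality, $\|\hat\pi\|\le d^{-1/2}+CB^{-1/2}$ except with probability $q/2$. On this event the minibatch gradient satisfies
\[
r\|\bar G\|/A\lesssim N^{-1/2}+\sqrt{d/N}\,\|\hat\pi\|\lesssim N^{-1/2}+\sqrt{c_1}.
\]
For small $c_1$ and large $N$ we get $r\|\bar G\|/A<c_2$. So with probability at least $1-q$, a gap greater than $\eps$ implies $H(\bar G)>0$.
\end{proof}

\section{Discussion}
Theorems~\ref{thm:main} and~\ref{thm:lower} settle the dimension-free sample complexity of stochastic SLQC optimization up to logarithmic factors, which we have not tried to optimize.

Two questions about the query model remain. We do not know whether the same rate is possible when each loss may be evaluated at only one point. We also do not know whether the additional function evaluations in the final selection can be avoided when $M$ is much larger than $\kappa D$.

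\appendix

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}
Throughout, $x$ is bad, $\tau$ is valid, and $\Delta=\E Z>\eps+4\gamma$.

We use the following coupling theorem (\citealp[Theorem 1.1]{Zaitsev}; see \citealp[Fact 2.2]{EM}). Let $Y_1,\dots,Y_n$ be independent centered real variables with $|Y_i|\le A$, and let $t>0$. They can be coupled with a centered Gaussian $W$ of variance $\sum_i\Var(Y_i)$ so that
\[
\Pr\Big(\Big|\sum_iY_i-W\Big|>t\Big)\le Ce^{-ct/A}.
\]

Let $Q$ be any law of a sample under which $|Z|\le2M$. Take $A=4M$ and $t=n\gamma/2$, and recall that $n\gamma\ge C_nLM$. Then a block with law $Q^n$ can be coupled with a standard Gaussian $\xi$ so that
\begin{equation}\label{eq:couple}
\Pr\Big(\big|\bar Z-\E_QZ-\sd_Q(Z)\,\xi/\sqrt n\big|>\gamma/2\Big)\le e^{-L}/3.
\end{equation}

First we show that $\tau>0$. By \eqref{eq:couple} for the original law, a batch of size $n$ is SLQC and has $\bar Z>\eps$ with probability at least $1/4$. Such a batch has a nonzero gradient, so $\Pr(G\ne0)\ge1/(4n)$. Validity now forces $\tau>0$, and hence
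\begin{equation}\label{eq:unit}
\Pr(\|X\|=1)\ge1/(32n).
\end{equation}

Next we show that the SLQC property survives clipping.

\begin{lemma}\label{lem:clip}
For a batch of $m\in\{2n,3n\}$ samples, $\Pr\big(\bar Z\ge\eps+\gamma,\ H(\bar X)<0\big)\le e^{-9L}$.
\end{lemma}
\begin{proof}
Let $I_0=\{i:\|G_i\|>\tau\}$. A union bound gives $\Pr(|I_0|>11L)\le(3/8)^{11L}\le e^{-10L}$.

Fix a set $I$ of at most $11L$ indices. The event $I\subseteq I_0$ is independent of the samples outside $I$, and there are at least $n$ of these. So the probability that some such $I\subseteq I_0$ has a complementary batch that is not SLQC is at most
\[
\sum_I(8n)^{-|I|}e^{-10L}\le e^{3/8}e^{-10L}.
\]
The two failure probabilities sum to at most $e^{-9L}$.

Suppose neither failure occurs and $\bar Z\ge\eps+\gamma$. For every $I\subseteq I_0$ we have $\sum_{i\notin I}(Z_i-\eps)\ge m\gamma-22ML>0$. Therefore $H(\sum_{i\notin I}G_i)\ge0$. Finally,
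\[
\sum_iX_i=\int_\tau^\infty s^{-2}\sum_{i:\|G_i\|\le s}G_i\,ds
\]
is a nonnegative combination of these sums. Hence $H(\bar X)\ge0$.
\end{proof}

A batch of this size may have $\bar Z<\eps$ with probability close to $1/2$, and then SLQC says nothing about its gradient. We get around this by pairing two blocks so that their fluctuations in $Z$ cancel, while each block keeps its law exactly.

\begin{lemma}\label{lem:pair}
Let $z_0\in\R$ and $\|g_0\|\le1$. Suppose that, for a batch of $2n$ samples, the event
\[
\mathcal A=\{\bar Z\ge z_0,\ H(g_0+\bar X)<0\}
\]
has probability at most $e^{-8L}$. Suppose also that
\begin{equation}\label{eq:adm}
\E\zeta=0,\qquad|\zeta|\le1,\qquad\E\zeta^2\le L/n,
\end{equation}
and that $\E[(1+\zeta)Z]\ge z_0+\gamma$. Then $H\big(g_0+\E[(1+\zeta)X]\big)\ge-12\sqrt Ne^{-L}$.
\end{lemma}
\begin{proof}
Let $Q$ have density $1+\zeta$ with respect to the law of a sample. By Cauchy--Schwarz,
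\[
Q^{2n}(\mathcal A)\le\big((1+L/n)^{2n}e^{-8L}\big)^{1/2}\le e^{-3L}.
\]
Draw standard Gaussians $\xi_1,\xi_2$ that are jointly Gaussian with correlation $\varrho=-1+1/n$. Given them, draw two blocks independently, block $i$ from the conditional law given $\xi=\xi_i$ in the coupling \eqref{eq:couple}. Call the resulting law $\pi$. Each block has law $Q^n$, so $\E_\pi\bar X=\E_QX$.

If $\xi_1,\xi_2$ were independent, the two blocks would have joint law $Q^{2n}$. The density of the correlated Gaussian pair relative to the independent pair has second moment $1/(1-\varrho^2)\le n$. Cauchy--Schwarz therefore gives $\pi(\mathcal A)\le(ne^{-3L})^{1/2}\le e^{-L}$.

By \eqref{eq:couple}, except with probability $2e^{-L}/3$, the mean $\bar Z$ over both blocks is within $\gamma/2$ of
\[
\E_QZ+\sd_Q(Z)\,\frac{\xi_1+\xi_2}{2\sqrt n}.
\]
The Gaussian term has standard deviation at most $\sqrt2M/n\le\sqrt2\gamma/(C_nL)$. It is below $-\gamma/2$ with probability at most $e^{-L}/3$. So $\pi(\bar Z<z_0)\le e^{-L}$, and hence $\pi(H(g_0+\bar X)<0)\le2e^{-L}$. Since $H(g_0+\bar X)\ge-6\sqrt N$ always, Jensen's inequality completes the proof.
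\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Apply Lemmas~\ref{lem:clip} and~\ref{lem:pair} with $g_0=0$ and $z_0=\eps+\gamma$. They show that
\begin{equation}\label{eq:tilt}
H(\mu+\E[\zeta X])\ge-n^{-2}\quad\text{whenever \eqref{eq:adm} holds and }\E[\zeta Z]\ge-2\gamma.
\end{equation}
Put $\sigma'=\sigma+n^{-2}$ and $v_Z=\E Y^2+n\gamma^2/L$. Note that $|Y|\le4M$.

\paragraph{Bounds on $\mu$ and $a$.}
The choice $\zeta=0$ gives $\|\mu\|\le\sigma'$. The choices $\zeta=\pm\gamma Y/v_Z$ satisfy \eqref{eq:adm} and $|\E[\zeta Z]|\le\gamma$. They give $H(\mu\pm\gamma a)\ge-n^{-2}$. Adding these two inequalities yields $\gamma\|a\|\le\sigma'$. Consequently
\begin{equation}\label{eq:lin}
\|\mu+aY\|\le(1+4M/\gamma)\sigma'\le n\sigma'.
\end{equation}

\paragraph{A first-moment bound on $R$.}
Split a batch of $3n$ samples into a first block of size $n$ and the remaining $2n$ samples. In this paragraph, bars refer to the first block. Set
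\[
g_0=\frac{\bar X}2,\qquad z_0=\frac{3(\eps+\gamma)-\bar Z}2,\qquad\zeta=-\frac{\bar Y\,Y}{2v_Z}.
\]
Given the first block, the event of Lemma~\ref{lem:clip} is the event $\mathcal A$ for the remaining samples. By Markov's inequality, its conditional probability is at most $e^{-8L}$, except for first blocks of total probability at most $e^{-L}$. Also $\sqrt{v_ZL/n}\ge\gamma\ge C_nML/n$, so Bernstein's inequality gives $|\bar Y|\le2\sqrt{v_ZL/n}$ except with probability $2e^{-L}$.

Fix a first block with both properties. Then $\E\zeta^2\le L/n$ and $|\zeta|\le4ML/(n\gamma)\le1$. Moreover,
\[
\E[(1+\zeta)Z]-z_0=\frac32(\Delta-\eps-\gamma)+\frac{\bar Y}2\cdot\frac{n\gamma^2}{Lv_Z}\ge\frac92\gamma-\gamma\ge\gamma,
\]
and
\[
g_0+\E[(1+\zeta)X]=\tfrac12\bar X+\mu-\tfrac12a\bar Y=\tfrac12(3\mu+\bar R).
\]
Lemma~\ref{lem:pair} therefore gives $H(3\mu+\bar R)\ge-24\sqrt Ne^{-L}$.

For every first block, $\|3\mu+\bar R\|\le3+4M\|a\|\le2\sqrt n$, because $\|a\|\le v_Z^{-1/2}$. Averaging over the first block, we get
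\[
3\sigma-\E\|3\mu+\bar R\|=\E H(3\mu+\bar R)\ge-42\sqrt{nN}\,e^{-L}\ge-n^{-2}.
\]
Hence $\E\|\bar R\|\le6\sigma'$. Let $\Sigma=\sum_{i=1}^n\|R_i\|^2$. Symmetrization and the Khintchine--Kahane inequality give
\begin{equation}\label{eq:sq}
\E\sqrt\Sigma\lesssim\E\Big\|\sum_{i=1}^nR_i\Big\|\lesssim n\sigma'.
\end{equation}

\paragraph{Proof of (i).}
Suppose $\sigma'\le1/(4n)$. Then \eqref{eq:unit} and \eqref{eq:lin} give $\Pr(\|R\|\ge3/4)\ge1/(32n)$, so $\E\sqrt\Sigma\gtrsim1$. By \eqref{eq:sq}, it follows that $\sigma'\gtrsim1/n$ in every case. Since $n$ is large, we conclude that $n^{-2}\le\sigma/2$ and $\sigma\asymp\sigma'\gtrsim1/n$.

By \eqref{eq:lin}, $\|R\|\le A:=1+n\sigma'\lesssim n\sigma$. Independence gives $\E\Sigma^2\le(\E\Sigma)^2+A^2\E\Sigma$. If $\E\Sigma\ge A^2$, then H\"older's inequality $(\E\Sigma)^3\le(\E\sqrt\Sigma)^2\,\E\Sigma^2$ yields $\E\Sigma\le2(\E\sqrt\Sigma)^2$. So in either case
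\[
n\|R\|_2^2=\E\Sigma\le\max\big\{A^2,\,2(\E\sqrt\Sigma)^2\big\}\lesssim n^2\sigma^2.
\]
This completes the proof of (i).

\paragraph{Proof of (ii).}
Let $\mu'=\mu+2\E[\zeta X]$, so that $\mu_\zeta=(\mu+\mu')/2$. Applying \eqref{eq:tilt} to $2\zeta$ gives
\[
\ell(\mu_\zeta)\ge\tfrac12\big(\sigma+\|\mu'\|-n^{-2}\big)\gtrsim\sigma+\|\mu'\|.
\]
We also have
\[
2a\,\E[\zeta Z]=\mu'-\mu-2\E[\zeta R],\qquad\|\E[\zeta R]\|\le\frac{\|R\|_2}{2\sqrt n}\lesssim\sigma.
\]
So both $\|a\||\E[\zeta Z]|$ and $\|\mu_\zeta\|$ are $O(\sigma+\|\mu'\|)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
We use Bernstein's inequality for vectors \citep{Pinelis}. If $\|F\|\le A$, then with probability at least $1-e^{-L}/2$, the mean of $m$ independent copies of $F$ is within $C(\sd(F)\sqrt{L/m}+AL/m)$ of $\E F$. Below, a prime denotes an independent copy.

\begin{proof}
(a) Let $m=\lceil CL\rceil$, and let $\tau$ be the $m$th largest of $16nm$ sampled gradient norms. Define $q(s)=\inf\{t\ge0:\Pr(\|G\|>t)\le s\}$. Then
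\[
\Pr(\|G\|>q(s))\le s\le\Pr(\|G\|\ge q(s)).
\]
The expected number of norms that are at least $q(\frac1{8n})$ is at least $2m$. The expected number that exceed $q(\frac1{32n})$ is at most $m/2$. By Chernoff's bound, $q(\frac1{8n})\le\tau\le q(\frac1{32n})$ except with probability $e^{-L}$. Such a $\tau$ is valid.

(b) Use $\lceil CL/\iota^2\rceil$ pairs of samples. Let $\hat m$ be the average of $\phi$, and let $\hat v$ be $1/n$ plus the average of $(\phi-\phi')^2/2$. These are unbiased for $\E\phi$ and $v$. Both averaged variables are bounded by $2$ and have variance at most $2v$. So both errors are at most $(\iota\sqrt v+\iota^2)/2\le\iota\sqrt v$, with the required probability.

(c) By scaling, assume $A=1$. Let $\tilde\beta$ be the average of $Fw/\hat v$ over $nL$ samples. We have $\|Fw\|\le3$, $\E\|Fw\|^2\le2v$ and $v\ge1/n$. So the average of $Fw$ has error $O(\sqrt{v/n})$, except with probability $e^{-L}/2$. By \eqref{eq:ridge} and \eqref{eq:bias}, we then have
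\[
\Xi:=\Var(F-\tilde\beta w)+1/n\lesssim[F]^2+1/n.
\]
Fix $\tilde\beta$ and put $V=F-\tilde\beta w$. By \eqref{eq:ridge}, $\|V\|^2\le2+18\|\tilde\beta\|^2\le18n\Xi$. Hence $\frac12\|V-V'\|^2$ lies in $[0,36n\Xi]$, has mean $\Xi-1/n$, and has variance at most $36n\Xi^2$.

Let $\hat\Xi$ be $1/n$ plus its average over $\lceil CnL\rceil$ fresh pairs. Then $|\hat\Xi-\Xi|\le\Xi/2$ except with probability $e^{-L}/2$. The number $s_F=2\hat\Xi^{1/2}$ satisfies both inequalities.
\end{proof}

\section{Proof of Lemma~\ref{lem:glm}}\label{app:glm}
\begin{proof}
Fix $x\in\K$. Let $z=\varphi(\inner{x,u})-\varphi(\inner{x^*,u})$ and $\Delta=\E z^2$. Then $\E Z=\Delta$ and $|Z|\le2|z|\le2$.

On $[-D,D]$ we have $e^{-D}/4\le\varphi'\le1/4$. By the mean value theorem,
\[
V:=\inner{G,x-x^*}=2\vartheta(u)\,z\,\big(\varphi(\inner{x,u})-y\big)
\]
for some $\vartheta(u)\in[e^{-D},e^D]$. Hence $\E V\ge2e^{-D}\Delta$ and $|V|\le2e^D|z|$.

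Let $b\ge Ce^{4D}\log(e/q)/\eps$. By Bernstein's inequality and the arithmetic-geometric mean inequality, with probability at least $1-q$,
\[
\bar Z\le2\Delta+\eps/2\qquad\text{and}\qquad\bar V\ge e^{-D}(\Delta-\eps/8).
\]
On this event, $\bar Z>\eps$ implies $\Delta>\eps/4$, and so $\bar V>e^{-D}\eps/8=r/2$. Since $\|\bar G\|\le1/2$, it follows that $H(\bar G)>0$.
\end{proof}

\end{document}
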